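\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}

\title{Amplitude Inflation in Higher Order Methods\\ for Differential Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Validated higher order methods for input-affine differential inclusions replace the uncertain input by a finitely parameterized one, which has the same iterated integrals but a larger amplitude. We ask what this inflation of the amplitude buys when there are $m$ inputs and the replacement is a step function. If the inputs range over a box and no inflation is allowed, then a local error of $O(h^3)$ for all systems takes $2^{\Theta(m)}$ pieces, and for $m\ge2$ no number of pieces gives $O(h^4)$. If inflation by a factor $1+\eps$ is allowed, where $0<\eps\le1$, then $O_p(m^{p-1}\eps^{-p})$ equal pieces give a local error of $O(h^{p+1})$. This holds for every $p\ge2$ and every centered zonoid of inputs, including boxes and ellipsoids, and the power of $m$ is optimal. For $p\ge3$ the drift is also multiplied by a step function, which is unavoidable for boxes with $m\ge2$. For $p=2$ the drift is left unchanged. The proof also shows that every rectifiable path in Euclidean $\R^d$ shares its signature up to level $p$ with a polygon that has $O_p(d^{p-1}\eps^{-p})$ edges and is at most $1+\eps$ times as long.
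\end{abstract}

\section{Introduction}

This paper concerns the cost of rigorous higher order computations for systems with many uncertain inputs. Consider the input-affine differential inclusion
\begin{equation}\label{sys}
\dot x(t)=g_0(x(t))+\sum_{i=1}^m g_i(x(t))\,v_i(t),\qquad (v_1(t),\dots,v_m(t))\in V,
\end{equation}
where $V\subset\R^m$ is a convex body symmetric about the origin. The main example is a box $\prod_i[-V_i,V_i]$. The inputs are only measurable, so a validated integrator cannot be applied to \eqref{sys} directly.

\v{Z}ivanovi\'c Gonzalez, Collins, Geretti, Bresolin and Villa \cite{ZCGBV} deal with this by replacing $v$, on each time step of length $h$, with a member $w$ of a finitely parameterized family. If the iterated integrals of $v$ and $w$ agree up to level $p$, the two solutions differ by $O(h^{p+1})$ at the end of the step. Their auxiliary inputs leave $V$. They satisfy $|w_i|\le rV_i$, where $r$ is $5/4$, $5/3$ and about $1.364$ for the two-parameter step, affine and sinusoidal families. We call $r$ the \emph{inflation}. It enters the bounding box and the error formulas, so a validated computation needs to know it.

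In general these families do not reach third order once $m\ge2$. For that case \cite{ZCGBV} counts $m(m+3)/2$ equations and allots the same number of parameters. Such a count gives no bound on $r$, and it does not ensure that the equations can be solved (Remark~\ref{rem:degree}). This leads to our question.
\begin{quote}
\emph{How much inflation does a higher order method need, and how does the size of the auxiliary family depend on it as the number of inputs grows?}
\end{quote}
We answer it for step functions. Any fixed inflation $r>1$, however close to $1$, already permits a number of parameters proportional to the number of equations. For a box and $r=1$, the number of pieces is exponential in $m$ at third order, and infinite at higher orders when $m\ge2$.

\subsection{Approach Used}

Rescale a time step to $[0,1]$, and put $v_0=1$ and $U=[-1,1]\times V$. A measurable $v=(v_0,\dots,v_m):[0,1]\to\{1\}\times V$ is called \emph{admissible}. We compare the solutions of
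\begin{equation}\label{aux}
\dot x(t)=\sum_{i=0}^m g_i(x(t))\,v_i(t/h),\qquad
\dot y(t)=\sum_{i=0}^m g_i(y(t))\,w_i(t/h),\qquad x(0)=y(0).
\end{equation}
The coefficient $w_0$ of the drift is allowed to vary and to be negative. We say that $w$ \emph{matches $v$ to level $p$} if all their iterated integrals of length at most $p$ agree.

For $r\ge1$, let $N_p(V,r)$ be the least $N$ such that every admissible $v$ is matched to level $p$ by a step function $w:[0,1]\to rU$ with at most $N$ pieces. The breakpoints may depend on $v$. If $r=1$, then $\int_0^1w_0=1$ forces $w_0\equiv1$, so $w$ is itself admissible. Table~\ref{tbl} summarizes our bounds.

\begin{table}[ht]\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}llllll@{}}
\toprule
$r$ & $p$ & $V$ & lower bound & upper bound & proved in\\
\midrule
$1$ & $2$ & box & $2^{\lfloor m/2\rfloor+1}-1$ & $(m+1)2^m$ & Theorem~\ref{thm:exp}\\
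$1$ & $\ge3$ & box, $m\ge2$ & $\infty$ & & Theorem~\ref{thm:barrier}\\
$1+\eps$ & $\ge2$ & zonoid & $m^{p-1}/(2p)$ & $\lceil C_p(m+1)^{p-1}\eps^{-p}\rceil$ & Corollary~\ref{cor:main}\\
\bottomrule
\end{tabular}
\caption{Bounds on $N_p(V,r)$. Here $0<\eps\le1$, and $C_p$ depends only on $p$. The last upper bound is attained with equal pieces, and for $p=2$ also with $w_0\equiv1$.}\label{tbl}
\end{table}

The exponential lower bound comes from an input in which each new pair of components doubles the frequency. This input is determined by its iterated integrals of length at most two.

For the upper bound with inflation, we average $v$ over a grid and repair the error by a short extra path. The difficulty is to keep both the length of this path and its number of edges small, uniformly in the dimension. We write the error as a sum of multilinear forms, and make their arguments sparse one at a time without changing their values. Once all other arguments are sparse, the averaging error cancels on most grid cells. Polarization and a composition formula that does not depend on the dimension then turn the forms back into a path.

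\subsection{Related Works}

Numerical schemes built on the Fliess expansion \cite{Fliess} were developed by Gr\"une and Kloeden \cite{GK}. Krastanov and Veliov \cite{KV} obtained second order approximations for two non-commuting controlled fields, using an explicit description of the reachable set of the Brockett integrator. Our concern is the dependence on the number of fields.

The iterated integrals of $v$ form the truncated signature of its primitive. By Chow's theorem, each truncated signature belongs to a polygon \cite{FV}. The number of edges has been studied algebraically, without a bound on the length \cite{AFS,AS}. Short paths with a given signature have been computed numerically \cite{PSS,RSP}. Replacing a path by an inscribed polygon and estimating the remaining gap is standard in nilpotent groups \cite{Pansu,BL}, with constants that depend on the group. We know of no earlier bound that combines, at every level, nearly optimal length with the optimal order of edges in the dimension.

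Stoll \cite{Stoll} proved that in a $2$-step nilpotent Lie group a real word in given generators can be replaced by one that is no longer and has boundedly many syllables. He also showed that this fails in step $3$ \cite{Stoll3}. The upper bound in Theorem~\ref{thm:exp} adapts his argument. The lower bound shows that exponential growth is real, even when all values in the box are allowed.

We make the arguments sparse by sampling a subspace of $L^1$. Talagrand \cite{Tal} showed that $O(D\log D)$ points suffice in dimension $D$, and Reis and Rothvoss \cite{RR} removed the logarithm; see \cite{EW} for equal weights. Up to its constants, our Lemma~\ref{lem:sample} follows from \cite{RR}. We include a short proof of the one-sided form that we need. It borrows from \cite{RR} the use of volumes of Minkowski differences, and from \cite{BSS} the idea of a moving barrier. Isolating homogeneous terms by composing dilated copies of a map, as in Lemma~\ref{lem:word}, is familiar from splitting methods \cite{Suzuki,Yoshida}.

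Section~\ref{sec:pre} collects standard facts. Section~\ref{sec:main} relates matching to the local error, develops the compression lemmas and proves the bounds. Section~\ref{sec:impl} explains how they enter a validated step, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:pre}

Fix $p\ge2$ and a norm $\|\cdot\|$ on $\R^d$. In the truncated tensor algebra $\bigoplus_{k=0}^p(\R^d)^{\otimes k}$, let $\pi_k$ be the projection onto degree $k$. Let $\delta_\lambda$ be the automorphism that multiplies degree $k$ by $\lambda^k$. The \emph{signature} of $v\in L^1([0,1];\R^d)$ is
\[
S(v)=1+\sum_{k=1}^p\int_{0<t_1<\dots<t_k<1}v(t_1)\otimes\dots\otimes v(t_k)\,dt_1\cdots dt_k .
\]
It is continuous on $L^1$, and matching means $S(w)=S(v)$. We write $\hat v(t)=\int_0^tv$.

A \emph{chain} is a family $a=(a_t)_{t\in T}$ of vectors in $\R^d$, indexed by a finite totally ordered set. It lists the edges of a polygon. We put
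\[
|a|=\sum_{t}\|a_t\|,\qquad S(a)=\prod_{t}\exp(a_t),\qquad P_k(a)=\pi_k\log S(a),
\]
with the product in increasing order, and call $|a|$ the length of $a$. By Chen's identity, a step function has the signature of the chain of its integrals over its pieces. Concatenating chains multiplies their signatures. Reversing and negating a chain inverts its signature, and $S(\lambda a)=\delta_\lambda S(a)$.

We use the following facts.
\begin{itemize}
\item[(F1)] The signatures of chains form the free nilpotent Lie group $G_p(\R^d)$ (Chow's theorem, \cite[Chapter 7]{FV}). By Witt's formula \cite{Reu}, its dimension is at least $\frac1p\sum_{j\mid p}\mu(j)d^{p/j}$, where $\mu$ is the M\"obius function.
\item[(F2)] For a compact $W\subset\R^d$, the signatures of step functions $[0,1]\to W$ with at most $N$ pieces form a compact set. The same is true for $N$ equal pieces. Both sets are continuous images of compact sets.
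\item[(F3)] A subgroup $H$ of a nilpotent group $G$ with $H[G,G]=G$ equals $G$. If $G=\exp\mathfrak n$ is a simply connected nilpotent Lie group, then $[G,G]=\exp[\mathfrak n,\mathfrak n]$.
\end{itemize}

The unit ball of $\|\cdot\|$ is a \emph{zonoid} if the dual norm has the form
\begin{equation}\label{zonoid}
\|\xi\|_*=\int|\langle\xi,\theta\rangle|\,d\omega(\theta)
\end{equation}
for a finite positive measure $\omega$ on the sphere \cite{Sch}. All our zonoids are centered and have nonempty interior. Boxes, zonotopes and ellipsoids are examples. If $V$ is a zonoid, so is $[-1,1]\times V$.

For $f\in\R^n$, write $I_f$ for the segment $[-f,f]$. For compact convex sets, put $K\ominus L=\{z:z+L\subset K\}$. Then $(K\ominus L)+L\subset K$ and $K\ominus(L+L')=(K\ominus L)\ominus L'$. Let $\beta_K(f)$ be the Euclidean length of $I_f$ times the $(n-1)$-volume of the projection of $K$ onto $f^\perp$, with $\beta_K(0)=0$. It is positively homogeneous in $f$ and increasing in $K$. Integration over lines parallel to $f$ gives
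\begin{equation}\label{vol}
\vol(K+I_f)=\vol K+\beta_K(f),\qquad \vol(K\ominus I_f)\ge\vol K-\beta_K(f).
\end{equation}
Finally, the volume of a zonotope is \cite{Sch}
\begin{equation}\label{zonvol}
\vol\Bigl(\sum_jI_{f_j}\Bigr)=2^n\sum_{j_1<\dots<j_n}|\det(f_{j_1},\dots,f_{j_n})| .
\end{equation}

\section{The Number of Pieces}\label{sec:main}

\subsection{Single-step approximation}

We first record the standard link between matching and the local error. It shows that $N_p(V,r)$ is exactly the number of pieces needed for an error of $O(h^{p+1})$ in all smooth systems. For $u\in\R^{m+1}$, let $L_u=\sum_iu_i\,g_i\cdot\nabla$.

\begin{theorem}\label{thm:error}
Let $v$ be admissible. If
\begin{itemize}
\item the $g_i$ are $C^p$, and both solutions of \eqref{aux} stay in a compact set $B$ for $0\le t\le h$, and
\item $w:[0,1]\to rU$ matches $v$ to level $p$,
\end{itemize}
then
\begin{equation}\label{err}
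\|x(h)-y(h)\|_\infty\le\frac{1+r^{p+1}}{(p+1)!}\,\Gamma\,h^{p+1},\qquad
\Gamma=\sup_{z\in B,\ u_j\in U}\|L_{u_1}\cdots L_{u_{p+1}}\mathrm{id}(z)\|_\infty .
\end{equation}
Conversely, let $W$ be compact, and suppose that no step function $w:[0,1]\to W$ with at most $N$ pieces matches $v$ to level $p$. Then there are linear vector fields $g_i$, an initial point and $c>0$ such that $\|x(h)-y(h)\|_\infty\ge ch^p$ for all these $w$ and all $0<h\le1$.
\end{theorem}

\begin{proof}
Apply the identity $\psi(x(t))=\psi(x(0))+\int_0^tL_{v(s/h)}\psi(x(s))\,ds$ a total of $p+1$ times, starting from $\psi=\mathrm{id}$. Do the same for $y$. The terms with at most $p$ integrations depend on the input only through its signature, so they cancel. The two remainders are at most $\Gamma h^{p+1}/(p+1)!$ and $\Gamma(rh)^{p+1}/(p+1)!$.

For the converse, take the truncated tensor algebra as state space, with $g_i(x)=x\otimes e_i$ and $x(0)=1$. Then $x(h)-y(h)=\delta_h(S(v)-S(w))$. By (F2), $\|S(v)-S(w)\|_\infty\ge c$ for some $c>0$.
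\end{proof}

\subsection{Compression of chains}

\begin{lemma}\label{lem:sample}
Let $\nu$ be a probability vector on a finite set $T$, and let $\Phi\subset\R^T$ be a linear space of dimension at most $D$, where $D\ge1$ is an integer. There are points $t_1,\dots,t_{8D}\in T$, not necessarily distinct, such that
\[
\sum_{t}\nu_t|\phi(t)|\le\frac1D\sum_{j=1}^{8D}|\phi(t_j)|\qquad\text{for all }\phi\in\Phi .
\]
\end{lemma}

\begin{proof}
Let $\phi_1,\dots,\phi_n$ be a basis of $\Phi$, and put $f_t=(\phi_1(t),\dots,\phi_n(t))$. These vectors span $\R^n$. Let $Z=\sum_t\nu_tI_{f_t}$. Comparing support functions, it suffices to achieve $DZ\subset\sum_jI_{f_{t_j}}$. We may assume that $n\ge1$ and $Z\ne\{0\}$.

We maintain a list of points $t_j$, a symmetric convex body $K$ and an integer $s\ge0$ such that
\begin{equation}\label{inv}
K+\tfrac s2Z\subset Y:=\sum_jI_{f_{t_j}} .
\end{equation}
Start with $n$ points that maximize $|\det(f_{t_1},\dots,f_{t_n})|$, and call the maximum $\Delta$. Put $K=Y$ and $s=0$, so that $\vol K=2^n\Delta>0$. Repeat the following until the list has $8D$ entries.
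\begin{itemize}
\item If $\beta_K(f_t)\ge\vol K$ for some $t$, append $t$ to the list and replace $K$ by $K+I_{f_t}$. By \eqref{vol}, the volume at least doubles.
\item Otherwise, replace $K$ by $K\ominus\frac12Z$ and increase $s$ by one. Subtracting the segments one at a time, \eqref{vol} shows that the volume drops by at most $\frac12\sum_t\nu_t\beta_K(f_t)\le\frac12\vol K$.
\end{itemize}
Both moves preserve \eqref{inv}. Since $Y$ is bounded, the second move cannot occur infinitely often in a row, so the process ends.

By then the first move has occurred $8D-n\ge7D$ times. From $K\subset Y$ and \eqref{zonvol},
\[
2^{7D-s}\le\frac{\vol K}{2^n\Delta}\le\binom{8D}{n}\le\binom{8D}{D}\le(8e)^D\le2^{5D}.
\]
Hence $s\ge2D$. As $0\in K$, \eqref{inv} gives $DZ\subset Y$.
\end{proof}

The next lemma is the only place where the zonoid hypothesis is used.

\begin{lemma}\label{lem:vector}
Suppose that the unit ball of $\R^d$ is a zonoid. Let $a$ be a chain indexed by $T$, and let $\Phi\subset\R^T$ have dimension at most $D$. There are $t_1,\dots,t_{8D}\in T$ and $b_1,\dots,b_{8D}\in\R^d$ such that
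\[
\|b_j\|\le\frac{|a|}D,\qquad\sum_{j}\phi(t_j)\,b_j=\sum_t\phi(t)\,a_t\quad\text{for all }\phi\in\Phi .
\]
\end{lemma}

\begin{proof}
Assume $a\neq0$, and apply Lemma~\ref{lem:sample} with $\nu_t=\|a_t\|/|a|$. Let $(\phi_l)$ be a basis of $\Phi$. As the $b_j$ range over the ball of radius $|a|/D$, the tuples $(\sum_j\phi_l(t_j)b_j)_l$ form a compact convex set. Its support function at $(\xi_l)_l$ is $\frac{|a|}D\sum_j\|H(t_j)\|_*$, where $H=\sum_l\phi_l\xi_l$.

For each $\theta$, the function $\langle H(\cdot),\theta\rangle$ belongs to $\Phi$. Integrating the inequality of Lemma~\ref{lem:sample} against the measure in \eqref{zonoid}, we get
\[
\sum_t\langle H(t),a_t\rangle\le|a|\sum_t\nu_t\|H(t)\|_*\le\frac{|a|}D\sum_j\|H(t_j)\|_* .
\]
So no hyperplane separates $(\sum_t\phi_l(t)a_t)_l$ strictly from that set.
\end{proof}

We apply this to the logarithm of the signature. For non-commuting indeterminates $Y_t$, let $c(t_1,\dots,t_k)$ be the coefficient of $Y_{t_1}\cdots Y_{t_k}$ in $\log\prod_t\exp Y_t$. Setting the other indeterminates to zero shows that it depends only on the relative order of $t_1,\dots,t_k$, ties included. For chains $a^1,\dots,a^k$ indexed by the same set $T$, define
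\[
Q_k(a^1,\dots,a^k)=\frac1{k!}\sum_{\sigma\in\mathfrak S_k}\ \sum_{t_1,\dots,t_k\in T}c(t_1,\dots,t_k)\,a^{\sigma(1)}_{t_1}\otimes\dots\otimes a^{\sigma(k)}_{t_k}.
\]
This form is symmetric and multilinear, and $Q_k(a,\dots,a)=P_k(a)$.

\begin{lemma}\label{lem:slot}
Suppose that the unit ball of $\R^d$ is a zonoid. The value $Q_k(a^1,\dots,a^k)$ is unchanged by either of the following operations:
\begin{itemize}
\item[(a)] replacing $a^1$ by a suitable chain on $T$ with at most $8kd^{k-1}$ nonzero terms and length at most $8|a^1|$;
\item[(b)] setting $a^1$ to zero on an interval $J\subset T$, provided that $\sum_{t\in J}a^1_t=0$ and $a^2,\dots,a^k$ vanish on $J$.
\end{itemize}
\end{lemma}

\begin{proof}
Expand $a^2,\dots,a^k$ in the standard basis, and group the terms by the position $l$ of the factor taken from $a^1$. This gives
\[
Q_k(a^1,\dots,a^k)=\sum_{l=1}^k\ \sum_{\mathbf i=(i_1,\dots,i_{k-1})}
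e_{i_1}\otimes\dots\otimes e_{i_{l-1}}\otimes\Bigl(\sum_t\phi_{l,\mathbf i}(t)\,a^1_t\Bigr)\otimes e_{i_l}\otimes\dots\otimes e_{i_{k-1}},
\]
with $kd^{k-1}$ scalar functions $\phi_{l,\mathbf i}$ that do not depend on $a^1$.

For (a), apply Lemma~\ref{lem:vector} to their span with $D=kd^{k-1}$. Replace $a^1_t$ by the sum of those $b_j$ for which $t_j=t$.

For (b), note that in each nonzero term of $\phi_{l,\mathbf i}(t)$ the indices belonging to $a^2,\dots,a^k$ lie outside $J$. Their order relative to $t$ is the same for all $t\in J$. So $\phi_{l,\mathbf i}$ is constant on $J$, and $J$ contributes zero.
\end{proof}

The last lemma turns a linear combination of homogeneous components into a product of signatures. What matters is that one formula works in all dimensions.

\begin{lemma}\label{lem:word}
Let real numbers $c_{jk}$ be given for $1\le j\le q$ and $1\le k\le p$. There is a finite sequence of triples $(j_l,\lambda_l,\sigma_l)\in\{1,\dots,q\}\times\R\times\{\pm1\}$ such that, for every $d$ and all $F_1,\dots,F_q\in G_p(\R^d)$,
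\[
\exp\Bigl(\sum_{j,k}c_{jk}\,\pi_k\log F_j\Bigr)=\prod_l(\delta_{\lambda_l}F_{j_l})^{\sigma_l}.
\]
\end{lemma}

\begin{proof}
Take the free associative algebra on letters $X_{jk}$ of weight $k$, modulo all words of weight greater than $p$. Let $\mathfrak n$ be the Lie algebra generated by the letters, and let $G=\exp\mathfrak n$. Let $H$ be the subgroup generated by the elements $\exp(\sum_k\lambda^kX_{jk})$, for all $j$ and all $\lambda\in\R$.

The image of $H$ in $G/[G,G]=\mathfrak n/[\mathfrak n,\mathfrak n]$ is an additive subgroup containing the vectors $\sum_k\lambda^kX_{jk}$. The map $(\lambda_1,\dots,\lambda_p)\mapsto(\sum_i\lambda_i^k)_{k\le p}$ has nonzero Jacobian when the $\lambda_i$ are distinct. So this subgroup has an interior point, and is therefore the whole space. By (F3), $H=G$.

Write $\exp(\sum c_{jk}X_{jk})$ as a word in the generators of $H$, and substitute $\pi_k\log F_j$ for $X_{jk}$. The substitution sends weight $k$ to degree $k$, so it is a well-defined algebra homomorphism. It maps $\exp(\sum_k\lambda^kX_{jk})$ to $\delta_\lambda F_j$.
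\end{proof}

\subsection{Bounds on the number of pieces}

\subsubsection{Local error of $O(h^3)$ without inflation}

\begin{theorem}\label{thm:exp}
If $V\subset\R^m$ is a box, then
\[
2^{\lfloor m/2\rfloor+1}-1\le N_2(V,1)\le(m+1)2^m .
\]
Moreover, there is an admissible step function with at least $2^{\lfloor m/2\rfloor+1}-2$ jumps that is matched to level $2$ by no other admissible input, up to null sets.
\end{theorem}

\begin{proof}
After scaling the components, $V=[-1,1]^m$.

\emph{Lower bound.} We use the time interval $[-1,1]$. Put
\[
s_k(t)=\sgn\cos(2^{k-1}\pi t),\qquad\tau_k(t)=\int_0^ts_k,\qquad v_k^\pm=\sgn\bigl(\tau_k\pm2^{-k-1}\bigr).
\]
Here $|\tau_k(t)|$ is the distance from $t$ to $2^{1-k}\mathbb Z$, and $s_{k+1}(t)=1$ exactly when this distance is less than $2^{-k-1}$. Hence, almost everywhere,
\begin{equation}\label{double}
s_0=v_0=1,\qquad s_{k+1}=v_k^+-v_k^--v_0 .
\end{equation}
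Let $n=\lfloor m/2\rfloor$. Take $v_k^\pm$, for $0\le k<n$, as the components of $v$. If $m$ is odd, let the last component be $1$.

Suppose that an admissible $w$ matches $v$ to level $2$. A component of $v$ that equals $1$ is determined by its integral. We show by induction that $w_k^\pm=v_k^\pm$. By \eqref{double}, $s_k$ is a linear combination of components in which $w$ and $v$ are already known to agree. So $\psi=\tau_k\pm2^{-k-1}$ is a constant plus a linear combination of their primitives. Thus $\int\psi w_k^\pm$ is a linear combination of iterated integrals of $w$ of length at most two, and
\[
\int\psi\,w_k^\pm=\int\psi\,v_k^\pm=\int|\psi| .
\]
Since $|w_k^\pm|\le1$ and $\psi$ has finitely many zeros, $w_k^\pm=\sgn\psi=v_k^\pm$ almost everywhere. Therefore $w=v$.

For $1\le k\le n$, the function $s_k$ jumps at the $2^k$ odd multiples of $2^{-k}$ in $(-1,1)$. By \eqref{double}, each of these points is a jump of $v$. There are $2^{n+1}-2$ of them in total.

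\emph{Upper bound.} Every admissible $v$ is a weak limit of step functions with values in $\{1\}\times\{\pm1\}^m$. Their primitives converge uniformly, so their signatures of level $2$ converge. By (F2), it suffices to treat such a step function. Let it take the value $u_i$ for a time $\ell_i$. Its chain has
\[
P_1=\sum_i\ell_iu_i,\qquad P_2=\frac12\sum_{i<j}\ell_i\ell_j[u_i,u_j].
\]
Fix a vertex $u$, let $J=\{i:u_i=u\}$, and keep the durations outside $J$ fixed. Since $[u,u]=0$, we have $P_2=\text{const}+\sum_{i\in J}\ell_i[c_i,u]$, where the vectors $c_i$ do not depend on the durations in $J$. So $P_1$ and $P_2$ depend on these durations only through $\sum_{i\in J}\ell_i\,(1,[c_i,u])$.

This sum lies in $\R\times[\R^{m+1},u]$, a space of dimension $m+1$. By Carath\'eodory's theorem for cones, it can be obtained from nonnegative durations of which at most $m+1$ are nonzero. Doing this for each of the $2^m$ vertices in turn leaves at most $(m+1)2^m$ pieces.
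\end{proof}

\subsubsection{Local error of $O(h^3)$ with inflation}

At third order, inflation reduces the number of pieces from exponential to linear, and the drift can be kept as it is.

\begin{theorem}\label{thm:third}
If
\begin{itemize}
\item $V\subset\R^m$ is a zonoid, and
\item $0<\eps\le1$ and $N\ge5\cdot10^4\,(m+1)\,\eps^{-2}$,
\end{itemize}
then every admissible $v$ is matched to level $2$ by a step function $w:[0,1]\to\{1\}\times(1+\eps)V$ with $N$ equal pieces.
\end{theorem}

\begin{proof}
By (F2), we may assume that $v$ is a step function. Give $\R^m$ the norm with unit ball $V$, and put $d=m+1$ and $\gamma=(\hat v_1,\dots,\hat v_m)$. When the zeroth component is $1$, the signature of level $2$ is determined by
\begin{equation}\label{three}
\gamma(1),\qquad\int_0^1\gamma\,dt,\qquad A(\gamma)=\frac12\int_0^1\gamma\wedge\dot\gamma\,dt .
\end{equation}

\emph{Step 1: making room.} By Carath\'eodory's theorem, $\int_0^1\gamma$ is a convex combination $\sum_{l=1}^d\theta_l\gamma(s_l)$. Let $\gamma^*$ traverse $\gamma$ faster by the factor $(1-\eps/2)^{-1}\le1+\eps$, and pause at $\gamma(s_l)$ for a time $\theta_l\eps/2$. This is a reparameterization on $[0,1]$, and
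\[
\int_0^1\gamma^*=\Bigl(1-\frac\eps2\Bigr)\int_0^1\gamma+\frac\eps2\sum_l\theta_l\gamma(s_l)=\int_0^1\gamma .
\]
So $\gamma^*$ has the same data \eqref{three} as $\gamma$.

\emph{Step 2: averaging.} Let $\bar\gamma$ be the piecewise linear interpolant of $\gamma^*$ at the points $j/N$. Its speed is at most $1+\eps$. Put $\xi=\gamma^*-\bar\gamma$ and $q=\frac12(\dot\gamma^*+\dot{\bar\gamma})$. Since $\gamma^*$ is $2$-Lipschitz, $\|\xi\|\le1/N$ and $\|q\|\le2$. As $\xi(0)=\xi(1)=0$, integration by parts gives
\[
A(\gamma^*)-A(\bar\gamma)=\int_0^1\xi\wedge q\,dt .
\]
The function $q$ is a step function. Apply Lemma~\ref{lem:vector} to the chain of integrals of $\xi$ over the pieces of $q$, with $\Phi$ spanned by $1,q_1,\dots,q_m$ and $D=d$. We obtain vectors $b_j$ and values $q^{(j)}$ of $q$, for $1\le j\le8d$, such that
\begin{equation}\label{defect}
\|b_j\|\le\frac1{dN},\qquad\sum_jb_j=\int_0^1\xi\,dt,\qquad\sum_jb_j\wedge q^{(j)}=A(\gamma^*)-A(\bar\gamma).
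\end{equation}

\emph{Step 3: correcting.} Let $\ell$ be the least multiple of $1/N$ with $\ell\ge\sqrt{2/(dN)}$. The bound on $N$ gives $\ell\le\eps/(148d)$. For each $j$, put $\alpha=b_j/\ell^2$ and $\beta=q^{(j)}/2$. Let $z_j$ be the loop based at $0$ with successive velocities
\[
-\beta,\quad\alpha,\quad\beta,\quad\beta,\quad-\alpha,\quad-\beta,\quad-2\alpha,\quad2\alpha,
\]
each kept for a time $\ell$. All these velocities have norm at most $1$. Direct calculation gives
\[
\int z_j\,dt=\ell^2\alpha=b_j,\qquad A(z_j)=2\ell^2\alpha\wedge\beta=b_j\wedge q^{(j)}.
\]

A pause of duration $\lambda$ contains at least $(\lambda-2/N)/(8\ell)-1\ge\lambda/(8\ell)-\frac54$ non-overlapping intervals of length $8\ell$ with endpoints on the grid. The $d$ pauses together therefore contain at least $\eps/(16\ell)-\frac54d\ge8d$ such intervals. On each of them $\bar\gamma$ is constant.

Add the loops $z_j$ to $\bar\gamma$, one on each of $8d$ of these intervals. Each loop leaves the endpoint unchanged, adds $b_j$ to the integral, and adds $b_j\wedge q^{(j)}$ to $A$. By \eqref{defect}, the new path has the data \eqref{three}. Its derivative is the required $(w_1,\dots,w_m)$.
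\end{proof}

\begin{remark}\label{rem:degree}
Counting equations does not suffice to choose a family. For polynomial $w_i$ and $w_0\equiv1$, the count in \cite[Table 1]{ZCGBV} leads to degree $\lceil(m+1)/2\rceil$. Let $\gamma$ run through $\lfloor m/2\rfloor$ small loops in disjoint pairs of coordinates, each with integral zero and nonzero area. Then $A(\gamma)$ has rank $2\lfloor m/2\rfloor$. Matching polynomials of degree at most $n$ are orthogonal to $1$ and $t$. They lie in a space of dimension $n-1$, so their area matrix has rank at most $n-1$. Hence $n\ge2\lfloor m/2\rfloor+1$ for any inflation. This exceeds $\lceil(m+1)/2\rceil$ for every $m\ge2$.
\end{remark}

\subsubsection{Higher order local error}

In our main theorem the drift is treated like any other component.

\begin{theorem}\label{thm:main}
For every $p\ge2$ there is a constant $C_p$, depending only on $p$, such that if
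\begin{itemize}
\item $U\subset\R^d$ is a zonoid,
\item $v:[0,1]\to U$ is measurable, and
\item $0<\eps\le1$ and $N\ge C_p\,d^{p-1}\eps^{-p}$,
\end{itemize}
then $v$ is matched to level $p$ by a step function $w:[0,1]\to(1+\eps)U$ with $N$ equal pieces.
\end{theorem}

\begin{proof}
Use the norm with unit ball $U$. By (F2), we may assume that $v$ is a step function. Let $0<\eta\le1$, and let $M\ge d^{p-1}\eta^{-p}$ be an integer; both are chosen in Step~4. Divide $[0,1]$ into $M$ equal cells, and let $\bar v$ equal the average of $v$ on each cell.

\emph{Step 1: the error as a sum of multilinear forms.} Let $J_1<\dots<J_n$ be a partition that refines the cells and on whose intervals $v$ is constant. Define chains $a$ and $b$ on $T=\{-n,\dots,-1,1,\dots,n\}$ by
\[
a_{-i}=b_{-i}=-\int_{J_i}\bar v,\qquad a_i=\int_{J_i}v,\qquad b_i=\int_{J_i}\bar v\qquad(1\le i\le n).
\]
Then $S(a)=S(\bar v)^{-1}S(v)$, $S(b)=1$ and $|a|,|b|\le2$.

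The chain $u=a-b$ vanishes at the negative indices. The positive indices split into $M$ intervals, one for each cell, which we call blocks. On each block, $u$ has sum zero and length at most $2/M$. We have $P_1(a)=0$. For $2\le k\le p$, since $P_k(b)=0$,
\begin{equation}\label{tele}
P_k(a)=\sum_{j=0}^{k-1}Q_k(u,\underbrace{a,\dots,a}_{j},\underbrace{b,\dots,b}_{k-1-j}).
\end{equation}

\emph{Step 2: compression.} Fix one term of \eqref{tele}. We change its arguments without changing its value.

First apply Lemma~\ref{lem:slot}(a) to the arguments $2,\dots,k$, one after another. This is allowed because $Q_k$ is symmetric. They become chains $z^2,\dots,z^k$, each with at most $8kd^{k-1}$ nonzero terms and length at most $16$.

Their supports meet at most $8k^2d^{k-1}$ blocks. By Lemma~\ref{lem:slot}(b), we may set $u$ to zero on all other blocks. What remains of $u$ has length at most $16k^2d^{k-1}/M\le16k^2\eta^k$.

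Now apply Lemma~\ref{lem:slot}(a) to the first argument. It becomes a chain $z^1$ with at most $8kd^{k-1}$ nonzero terms and length at most $128k^2\eta^k$. Therefore
\[
|z^1|\cdots|z^k|\le128k^2\,16^{k-1}\eta^k\le(512\eta)^k .
\]
If one of the $z^l$ is zero, replace them all by zero. Otherwise multiply them by positive scalars with product $1$, so that their lengths become equal. In both cases $|z^l|\le512\eta$ for every $l$.

\emph{Step 3: back to a chain.} The polarization identity reads
\[
Q_k(z^1,\dots,z^k)=\frac1{2^kk!}\sum_{\sigma\in\{\pm1\}^k}\sigma_1\cdots\sigma_k\,P_k(\sigma_1z^1+\dots+\sigma_kz^k).
\]
Insert it into \eqref{tele} and sum over $k$. This gives
\[
\log S(a)=\sum_{j=1}^qc_j\,\pi_{k_j}\log S(y^j),
\]
where $q$, the $c_j$ and the $k_j$ depend only on $p$. Each chain $y^j$ has at most $8p^2d^{p-1}$ nonzero terms and length at most $512p\eta$.

By Lemma~\ref{lem:word}, $S(a)$ is the signature of a concatenation of scaled and possibly reversed copies of the $y^j$. The number of copies and the scale factors depend only on $p$. Discard the zero terms. We have found a constant $B_p\ge1$, depending only on $p$, and a chain $\chi$ with at most $B_pd^{p-1}$ terms such that
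\begin{equation}\label{corr}
S(v)=S(\bar v)\,S(\chi),\qquad|\chi|\le B_p\eta .
\end{equation}

\emph{Step 4: equal pieces.} Put
\[
C_p=2(8B_p)^p,\qquad\eta=\frac\eps{8B_p},\qquad M=\Bigl\lceil\frac N{1+\eps}\Bigr\rceil .
\]
Then $M\ge N/2\ge d^{p-1}\eta^{-p}$, as required. Split each term $\chi_t$ into $\lceil M\|\chi_t\|\rceil$ equal parts, and append these to the $M$ terms of the chain of $\bar v$. By \eqref{corr}, the resulting chain has signature $S(v)$. Its terms have norm at most $1/M$. Since $d^{p-1}\le\eta M$ and $\eps N\ge4$, their number is at most
\[
M+B_p\eta M+B_pd^{p-1}\le M\Bigl(1+\frac\eps4\Bigr)\le N-\frac38\eps N+\frac54\le N .
\]
Add zeros to obtain exactly $N$ terms. On the $j$-th of $N$ equal pieces, let $w$ be $N$ times the $j$-th term. Then $S(w)=S(v)$ and $\|w(t)\|\le N/M\le1+\eps$.
\end{proof}

\begin{corollary}\label{cor:main}
If $V\subset\R^m$ is a zonoid, $p\ge2$ and $0<\eps\le1$, then
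\[
\frac{m^{p-1}}{2p}\le N_p(V,1+\eps)\le\bigl\lceil C_p(m+1)^{p-1}\eps^{-p}\bigr\rceil .
\]
The lower bound holds for every inflation.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:main} for $U=[-1,1]\times V$.

For the lower bound, assume $m\ge2$ and $N=N_p(V,r)<\infty$, and ignore the zeroth components. A small multiple of any chain in $\R^m$ comes from an admissible input. By (F1) and scaling, the polynomial map $S:(\R^m)^N\to G_p(\R^m)$ is therefore onto. Hence
\[
mN\ge\frac1p\Bigl(m^p-\sum_{1\le i\le p/2}m^i\Bigr)\ge\frac{m^p-2(m^{p/2}-1)}p\ge\frac{m^p}{2p}.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:path}
Let $\R^d$ carry a norm whose unit ball is a zonoid, for instance the Euclidean or the maximum norm. Let $p\ge2$ and $0<\eps\le1$. Every path of finite length $L$ has the same signature up to level $p$ as a polygon with at most $\lceil C_pd^{p-1}\eps^{-p}\rceil$ edges and length at most $(1+\eps)L$. Some paths require $d^{p-1}/(2p)$ edges, even if the length is not restricted.
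\end{corollary}

\begin{proof}
Parameterize the path on $[0,1]$ at constant speed, scale it to length $1$, and apply Theorem~\ref{thm:main} to its derivative. The lower bound is the dimension count above.
\end{proof}

We finish by showing that beyond third order two features of Theorem~\ref{thm:main} are necessary: a variable coefficient of the drift, and a power of $1/\eps$.

\begin{theorem}\label{thm:barrier}
If $V\subset\R^m$ is a box, $m\ge2$ and $p\ge3$, then
\begin{itemize}
\item[(a)] there are no finite $N$ and $r$ such that every admissible input is matched to level $p$ by a step function $w:[0,1]\to\{1\}\times rV$ with at most $N$ pieces;
\item[(b)] $N_p(V,1+\eps)\ge\eps^{-1/2}/(256\pi)$ for $0<\eps\le1$, and hence $N_p(V,1)=\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $V=[-1,1]^m$. For an integer $K\ge1$, take $v_1=\cos2\pi Kt$ and $v_2=\sin2\pi Kt$, and let the remaining inputs be zero. Put $\kappa=1/(\pi K)$, so that $|\hat v_1|,|\hat v_2|\le\kappa$. Suppose that $w:[0,1]\to rU$ has at most $N$ pieces and matches $v$ to level $3$. Then
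\begin{equation}\label{data}
\int_0^1\hat w_1w_2=\frac\kappa4,\qquad\int_0^1\hat w_i^2\,w_0=\int_0^1\hat v_i^2\le\kappa^2\quad(i=1,2).
\end{equation}
Let $\rho$ be the larger of $\sup|\hat w_1|$ and $\sup|\hat w_2|$, and let $i$ be an index that attains it. On each piece $\hat w_2$ varies by at most $2\rho$, so $\kappa/4\le2N\rho^2$. Also, $\hat w_i$ is $r$-Lipschitz and starts at $0$. Thus
\begin{equation}\label{rho}
N\ge\frac\kappa{8\rho^2},\qquad\int_0^1\hat w_i^2\ge\frac{\rho^3}{3r}.
\end{equation}

(a) If $w_0\equiv1$, then \eqref{data} and \eqref{rho} give $\rho^3\le3r\kappa^2$. So $N\ge\frac18(3r)^{-2/3}\kappa^{-1/3}$, which is unbounded as $K\to\infty$.

(b) Let $r=1+\eps$ and $K=\lceil\eps^{-3/2}\rceil$, so that $\eps^{3/2}/(2\pi)\le\kappa\le\eps^{3/2}$. The function $r-w_0$ is nonnegative and has integral $\eps$. Therefore
\[
\eps^3\ge\int_0^1\hat w_i^2\,w_0\ge r\int_0^1\hat w_i^2-\eps\rho^2\ge\rho^2\Bigl(\frac\rho3-\eps\Bigr).
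\]
This forces $\rho\le4\eps$. By \eqref{rho}, $N\ge\kappa/(128\eps^2)\ge\eps^{-1/2}/(256\pi)$.
\end{proof}

\section{Implementation}\label{sec:impl}

Our proofs do not give an efficient way to compute $w$ from $v$. The method of \cite{ZCGBV} does not need one, since it integrates the auxiliary system over the whole parameter domain. For a zonoid $V$, one validated step takes the following form.
\begin{enumerate}
\item Choose $p$ and $\eps$, and take $N$ from Theorem~\ref{thm:main}. The parameters are the $N$ values of $w$, each ranging over $(1+\eps)U$. For $p=2$, use Theorem~\ref{thm:third} and fix $w_0=1$.
\item Find a bounding box $B$ for all solutions of \eqref{aux} that start in the current set.
\item Enclose the endpoints $y(h)$ over all initial points and all parameters.
\item Enlarge this enclosure by the right-hand side of \eqref{err}, with $r=1+\eps$.
\end{enumerate}
By Theorem~\ref{thm:error}, the result contains the reachable set at time $h$. The family is linear in its $O_p(m^p\eps^{-p})$ parameters and does not depend on the vector fields or on $h$. If $V$ is a box, so is the parameter domain. The error formula depends on $m$ only through $\Gamma$.

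The estimate is one-sided. It bounds the distance from each true solution to the auxiliary family, but the family also contains solutions that use the inflated amplitude. For $p=2$, every auxiliary solution solves \eqref{sys} with $(1+\eps)V$ in place of $V$, which bounds this excess. We have not optimized the constants and report no experiments. The constant in Theorem~\ref{thm:third} is too large for direct practical use.

\section{Conclusions}\label{sec:concl}

Inflating the amplitude changes the growth rate of the cost of a higher order method. For boxes, third order takes exponentially many pieces without inflation and linearly many with it. For zonoids, at every level $p$ and every fixed $r>1$, the number of pieces has the order $m^{p-1}$ that the dimension count predicts, provided that the drift may be modulated when $p\ge3$.

Three questions remain. First, the exponential growth rate of $N_2(V,1)$ for boxes lies between $\sqrt2$ and $2$, and we do not know its value. Second, for boxes with $m\ge2$ and $p\ge3$, the exponent of $1/\eps$ lies between $1/2$ and $p$. Third, we do not know whether the bound $O(m^{p-1})$ extends to symmetric input sets that are not zonoids.

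\begin{thebibliography}{99}
\bibitem{Stoll3} M. Stoll, Coarse length can be unbounded in 3-step nilpotent Lie groups, note on the author's web page, Universit\"at Bayreuth.
\end{thebibliography}

\end{document}
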